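# A Sharp Threshold for Game-Theoretically Secure Routing of Off-Chain Payments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Payment channel networks forward money by locking coins along a path, and a party that stalls a payment leaves the others with the cost of these locks. Rain, Avarikioti, Kovács and Maffei defined game-theoretic security for such protocols and showed that Lightning and Fulgor violate it. We determine when it can be achieved.

We consider all synchronous protocols on a path of $n\ge2$ channels in which each channel runs an arbitrary contract that sees only what its two parties submit. On-chain fees are ignored. In a failed payment, each locked coin beyond a reserve $R$ costs its owner $r>0$ per round. For any fixed $R>0$ and fixed honest profits, all sufficiently large payments can be routed securely if and only if $r\le r_n$, where $r_n$ is explicit and $n^2r_n\to0.8784\ldots$. Up to the threshold, we construct a secure protocol whose worst-case number of rounds is asymptotically optimal. Above it, every protocol needs a reserve, or admits an honest loss, proportional to the payment. With $R=0$, no protocol is secure.

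## I. Introduction

The Lightning Network [2] lets a sender pay a receiver through a path of intermediaries without writing to the blockchain. Each hop locks the amount until the payment succeeds or times out. Cryptography keeps the locked coins from being stolen, but their owners cannot use them in the meantime. In the *Griefing attack*, a party stops responding and the others bear this cost. In the *Wormhole attack* [4], two colluding intermediaries take the fee of a third.

Rain et al. [1] capture both attacks in one definition. A protocol is secure if honest players never lose (*weak immunity*), no coalition profits from deviating (*collusion resilience*), and honest play is subgame perfect (*practicality*). They show that Lightning's routing fails the first two requirements, and that Fulgor [3] still fails the first. This leaves open whether *any* routing protocol is secure.

The natural repair is to make a stalling party compensate the others. The compensation must be locked beforehand, however, so it needs compensation in turn. Meanwhile, costs keep accruing while news of a failure travels along the path. We show that this regress can be closed exactly when the cost of capital does not exceed a threshold that depends on the length of the path.

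### A. Related Work

CheckMate [5] verifies the properties of [1] for a given game. Our question ranges over all protocols.

*a) Griefing penalties.* Mazumdar et al. [6] lock cumulative penalties before the payment. Their follow-up [7] observes that an attacker evades the penalty by cancelling just before the time-out. Time-dependent hold fees were proposed by Jager and Teinturier and developed by Law [8], and [9] proposes a way to establish message timing in Bitcoin script. Our contracts use these ideas. We know of no earlier routing protocol proven secure in the sense of [1].

*b) Bootstrapped premiums.* The closest work is by Xue and Herlihy [10]. They pass premiums along a chain of contracts and protect large premiums by smaller ones, which makes the unprotected lock arbitrarily small in logarithmically many rounds. We borrow both techniques. Their premium is a fixed fraction of the amount protected, and they argue informally that some risk must remain. Lohr et al. [11] prove such an impossibility for two-party exchanges with transaction costs. Friolo et al. [12] study whether honest parties bear equal interest on their deposits. These works give neither a feasibility threshold nor a lower bound on the speed of bootstrapping.

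*c) Proof techniques.* Our lower bound compares executions in which parties stop at different times, in the tradition of Cleve [13]. It leads to a system version of the inequalities studied in the oscillation theory of difference equations [14].

### B. Our Contributions

- We define routing games for arbitrary channel-local contracts, with synchronous rounds and no on-chain fees. In this model we give the exact threshold for secure routing of large payments (Section III).
- Up to the threshold, and from any positive reserve, we construct a protocol that is weak immune and collusion resilient for every amount, and practical for large amounts. It thus resists both attacks above (Section IV).
- We prove matching lower bounds on the threshold and on the number of rounds. They use only weak immunity, and allow signatures, hash locks and private messages between any two players (Section V).
- We show that contracts which read all channels with a delay of one round cannot raise the threshold beyond about $1/(4n)$ (Section VI).

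## II. Background and Preliminaries

### A. Payment Channel Networks

Players $A=P_0,P_1,\dots,P_n=B$, with $n\ge2$, form a path. Channel $i$ joins its *left* party $P_{i-1}$ to its *right* party $P_i$. To pay $m$ to $B$ and a fee $f>0$ to each intermediary, channel $i$ must transfer
$$m_i=m+(n-i)f.$$
As in [1], a successful payment is worth $\rho$ to each of $A$ and $B$. We take $0<\rho<m$. The honest utilities and their sum are
$$u^*=(\rho,f,\dots,f,\rho),\qquad W=2\rho+(n-1)f.$$

Each party keeps a *reserve* in its channel, which is unavailable for payments. We write $R\ge0$ for the part of it that may be pledged to a contract. Since these coins are idle anyway, pledging them has no opportunity cost.

### B. Game-Theoretic Security Properties

We use finite extensive form games (EFGs) with perfect information. We write $x^+=\max(x,0)$, and $[E]$ for the indicator of $E$.

**Definition II.1 (Security Properties [1]).** A joint strategy $\sigma$ is

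- *weak immune* if each player $p$ has utility at least $0$ in every terminal history in which $p$ follows $\sigma_p$;
- *collusion resilient* (CR) if no proper subset of the players can increase the sum of its utilities by deviating;
- *practical* if it is a subgame perfect equilibrium.

A terminal history is *secure* if, for each of the three properties, some joint strategy with that property yields it.

We say *$\delta$-weak immune* when the bound $0$ is relaxed to $-\delta$, with $\delta\ge0$. We use two standard facts [16]. Every finite EFG has a pure subgame perfect equilibrium. Moreover, a joint strategy is subgame perfect if no player gains in any subgame by changing only the move at its root.

## III. EFG-based Modeling of Routing Protocols

### A. Routing Games

We generalize the routing game of [1] by allowing any contract in place of Lightning's hash-time-locked contract.

Signatures and hash preimages are modeled as *tokens*. Every token has an owner, and a player can send only tokens that it owns or has seen in an earlier round. Each $P_i$ with $i<n$ owns a token called its *consent*. Once $B$ has seen all consents, he may *close* the deal, that is, irrevocably deliver what $A$ is buying. Closing creates a token called the *receipt*, which $B$ can use immediately.

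**Definition III.1 (Routing Game).** A routing game has rounds $1,\dots,T$, where $T$ is its *horizon*, and one contract per channel.

1. In each round, a player may send private messages to any players, and submit a message and a deposit to each of its contracts. In addition, $B$ may close. Any of these actions can be omitted, and a player who omits all of them is *idle*.
2. The submissions to a contract form its *transcript*, which both its parties see. After each round's submissions, the contract pays any part of its coins to either party, or destroys them, as a function of its transcript. A contract that has been shown the receipt may declare itself *settled*.
3. A party's *stake* is the part of its deposits that the contract still holds. All stakes are $0$ after round $T$.
4. A player's utility is its payouts minus its deposits and its *interest*. If the deal closes, $A$ also gains $m_1+\rho$ and $B$ loses $m-\rho$. For each of its contracts that is never settled, a player's interest is
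$$r\sum_t(\text{stake after round }t-R)^+ .$$

The sets of messages, tokens and deposit amounts are arbitrary but finite, and channel balances are assumed sufficient. We obtain an EFG by listing the moves of each round in the order $P_0,\dots,P_n$.

Contracts create no money. Hence every terminal history satisfies
$$\sum_p u_p\le W\cdot[\text{the deal closes}]-\text{total interest}.\tag{1}$$

A strategy can be executed only if it uses information that its player has. A player's *view* consists of its own moves, the transcripts of its contracts and the private messages it received, all from earlier rounds. A strategy is *local* if it depends only on the view.

**Definition III.2 (Secure Routing Protocol).** A *routing protocol* is a routing game with a local joint strategy $\sigma$ whose history, the *honest history*, closes the deal with utilities $u^*$. The protocol is ($\delta$-)weak immune if $\sigma$ is. It is *secure* if $\sigma$ is weak immune and CR, and some practical strategy yields the honest history.

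Thus we require security in the sense of [1], with the first two properties witnessed by one local strategy.

**Remark 1 (Modeling Choices).** Three features follow the routing game of [1]. First, acting on a channel is unilateral and free of on-chain fees. A round should therefore be long enough to fall back on the blockchain. Second, only failed locks carry an opportunity cost; Section VI discusses the alternative. Third, the deal needs every player. If $B$ could close alone, the coalition $\{A,B\}$ would obtain $W>2\rho$ without routing anything, and no protocol would be CR.

### B. The Security Threshold

For $\lambda>1$, let $\mu(\lambda)$ be the largest eigenvalue of the matrix $K(\lambda)=(\lambda^{|i-j|})_{i,j=1}^n$. By the Perron–Frobenius theorem, it has a positive eigenvector. Define
$$\Phi(\lambda)=\frac{r\lambda\,\mu(\lambda)}{\lambda-1},\qquad r_n=\max_{\lambda>1}\frac{\lambda-1}{\lambda\,\mu(\lambda)}.$$
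Since $\mu(\lambda)\ge1+\lambda$, we have $r_n<1$, and $\Phi$ tends to infinity both as $\lambda\to1$ and as $\lambda\to\infty$. So for $0<r\le r_n$ there is a largest $\lambda_*$ with $\Phi(\lambda_*)\le1$, and $\Phi(\lambda_*)=1$.

**Lemma III.1 (Value of the Threshold).** We have
$$r_n=\max_{\theta>0}\frac{2\sinh^2\theta\,\cosh\theta}{\cosh(n\theta)\cosh((n+1)\theta)},\qquad \lim_{n\to\infty}n^2r_n=\max_{z>0}\frac{2z^2}{\cosh^2z}=0.8784\ldots$$

The proof is in Appendix A. For instance, $r_2=3-2\sqrt2$ and $r_4\approx0.046$. We can now state our main result.

**Theorem III.2 (Existence of Secure Routing).** Fix $n\ge2$, $r,f,\rho>0$ and $R\ge0$.

1. If $R>0$ and $r\le r_n$, a secure routing protocol exists for every $m\ge\rho+R+W/r$. As $m\to\infty$, the least horizon of a secure protocol is $(1+o(1))\log m/\log\lambda_*$.
2. If $r>r_n$, there is a constant $c=c(n,r)$ such that no routing protocol is weak immune for $m>\rho+cR$.
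3. If $R=0$, no routing protocol is weak immune.

For small $r$, a fixed positive reserve therefore supports arbitrarily large secure payments on paths of up to about $0.937/\sqrt r$ channels, and on no longer ones. The next two sections prove the theorem.

## IV. Cancellation Games for Secure Routing

In our protocol, both parties of each channel raise their stakes round by round. Whoever stops pays a penalty covering the interest of everyone on the other side of the channel, up to the time the cancellation reaches them.

### A. The Cancellation Game

Let $T\ge3n$. Channel $i$ has a *commit round* $D_i=T-2n+i$ and a *settlement round* $T_i=T+1-i$. Thus $D_1,\dots,D_n,T_n,\dots,T_1$ are consecutive rounds.

A *schedule* consists of nondecreasing stakes $x_i(t)$ and $y_i(t)$ for the left and right party of channel $i$. They are defined for $0\le t<T$, with $x_i(0)=y_i(0)=0$. The corresponding interest is
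$$X_i(t)=r\sum_{s=1}^t(x_i(s)-R)^+,\qquad Y_i(t)=r\sum_{s=1}^t(y_i(s)-R)^+.$$
The penalty of the left party, for $0\le t<D_i$, is
$$\pi_i^\rightarrow(t)=Y_i(t)+\sum_{j>i}(X_j+Y_j)(t+j-i).$$
The penalty of the right party, for $0\le t<T_i$, is
$$\pi_i^\leftarrow(t)=X_i(t)+\sum_{1\le j<i}\Big((X_j+Y_j)(t+i-j)+f\,[t+i-j\ge D_{j+1}]\Big).$$
For $1\le i<n$, these definitions give
$$\pi_i^\rightarrow(t)=Y_i(t)+X_{i+1}(t+1)+\pi_{i+1}^\rightarrow(t+1),\tag{2}$$
$$\pi_{i+1}^\leftarrow(t)=X_{i+1}(t)+Y_i(t+1)+\pi_i^\leftarrow(t+1)+f\,[t+1\ge D_{i+1}].\tag{3}$$

A schedule is *solvent* if $x_i(t)\ge\pi_i^\rightarrow(t)$ and $y_i(t)\ge\pi_i^\leftarrow(t)$ wherever the penalties are defined, and $x_i(D_i)\ge m_i$. In particular the penalties vanish at $t=0$, so declining to take part is free.

**Definition IV.1 (Cancellation Game).** Given a solvent schedule, contract $i$ imposes the following duties.

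| Party | Round $t$ | Duty |
|---|---|---|
| left | $t\le D_i$ | say "continue" and raise the stake to $x_i(t)$ |
| left | $t=D_i$ | also show the consents of $P_0,\dots,P_{i-1}$ |
| right | $t<T_i$ | say "continue" and raise the stake to $y_i(t)$ |
| right | $t=T_i$ | show the receipt |

Other deposits are returned at once. A party that misses a duty *defaults*. If the first default occurs in round $t+1$, the contract is *cancelled* in that round. Each defaulter pays the other party its penalty, $\pi_i^\rightarrow(t)$ or $\pi_i^\leftarrow(t)$, and the remaining coins are returned. If nobody defaults, the contract settles in round $T_i$: it moves $m_i$ from left to right and returns the rest.

In the honest strategy $\sigma$, a player performs its duties and nothing else, with $B$ closing in round $T_n$. After a default in one of its own contracts, the player is idle in all later rounds.

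This strategy is local. The tokens needed for each duty are either the player's own or were shown to it one round earlier. If everyone follows $\sigma$, all contracts settle and the utilities are $u^*$.

### B. Security Analysis

**Lemma IV.1 (Honest Guarantee).** A player $P_i$ who follows $\sigma$ has utility at least $0$, and at least $u_i^*$ if the deal closes.

*Proof.* If no default occurs in its contracts, they settle, the deal has closed, and $P_i$ gets $u_i^*$. Otherwise, let $t+1$ be the first round with such a default. The defaulter is a neighbor.

Suppose the left neighbor defaults, so $t+1\le D_i$. Then $P_i$ has neither consented nor closed, and never will. Hence the deal does not close. On channel $i$, it receives $\pi_i^\rightarrow(t)$ and has interest $Y_i(t)$. For $i=n$ these amounts are equal. For $i<n$, contract $i+1$ is cancelled by round $t+2\le D_{i+1}$, and costs $P_i$ at most $X_{i+1}(t+1)+\pi_{i+1}^\rightarrow(t+1)$. By (2), the utility is nonnegative.

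Suppose only the right neighbor defaults, so $t+1\le T_{i+1}$. On channel $i+1$, player $P_i$ receives $\pi_{i+1}^\leftarrow(t)$ and has interest at most $X_{i+1}(t)$. For $i=0$ the balance is nonnegative, and closing adds $m_1+\rho$. For $i>0$, contract $i$ is cancelled in round $t+2\le T_i$, and costs at most $Y_i(t+1)+\pi_i^\leftarrow(t+1)$. By (3), the utility is at least $f\,[t+1\ge D_{i+1}]$. If the deal closes, then $P_i$ has shown its consent, which happens only if $t+1\ge D_{i+1}$. ∎

**Theorem IV.2 (Security of the Cancellation Game).** For every solvent schedule, $\sigma$ is weak immune and CR. The protocol is secure if, in addition,
$$\pi_i^\rightarrow(t)<m-\rho\quad\text{or}\quad X_i(t)\ge W\qquad\text{for all }i\text{ and }t<D_i.\tag{4}$$
Condition (4) holds whenever $m\ge\rho+R+W/r$.

*Proof.* Weak immunity is part of Lemma IV.1. For CR, let a coalition $M$ deviate. If the deal does not close, the other players get at least $0$, so $M$ gets at most $0$ by (1). If it closes, $M$ gets at most $W-\sum_{p\notin M}u_p^*=\sum_{p\in M}u_p^*$.

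For practicality, prescribe the honest moves along the honest history. In each subgame entered by a first deviation, prescribe any pure subgame perfect equilibrium. It remains to show that a first deviation by a player $p$ does not pay. Let $h$ be the resulting terminal history. Every $q\ne p$ has followed $\sigma_q$ before the deviation and could continue to do so. Hence $u_q(h)\ge0$ in equilibrium.

If the deal does not close in $h$, then $u_p(h)\le0$ by (1). If all contracts settle, then $u_p(h)=u_p^*$. Otherwise the deal closes, and some contract $i$ is cancelled in a round $t+1$. There are two cases.

- The left party defaulted and $\pi_i^\rightarrow(t)\ge m-\rho$. By (4), its interest is at least $W$. So $u_p(h)\le0$ by (1).
- Otherwise, the players $P_i,\dots,P_n$ gain less than $m-\rho$ from contract $i$, while $B$ loses $m-\rho$ by closing. One of them has negative utility, and this can only be $p$.

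Thus $u_p(h)\le u_p^*$ in all cases.

Finally, let $m\ge\rho+R+W/r$ and $\pi_i^\rightarrow(t)\ge m-\rho$. Solvency gives $x_i(t)\ge m-\rho$, so $X_i(t)\ge r(m-\rho-R)\ge W$. ∎

### C. Solvent Schedules

For moderate payments, the reserve alone can fund the penalties.

**Example IV.1.** Let $T=3n$, $x_i(t)=m_i[t\ge D_i]$ and $y_i(t)=R\,[t\ge1]$. Then all $\pi_i^\rightarrow$ vanish, and $\pi_i^\leftarrow(0)=0$. Since $\sum_j(T_j-D_j)=n^2$, we have $\pi_i^\leftarrow(t)\le rn^2m_1+(n-1)f$. The protocol is therefore secure whenever
$$R\ge rn^2m_1+(n-1)f.$$
Take the five players of [1] and $r=10^{-5}$, which corresponds to one-hour rounds at about 9% per year. A reserve of 461 satoshi then secures a payment of $10^6$ satoshi with $f=100$.

Larger payments need stakes that grow over time. The next lemma is proved in Appendix B.

**Lemma IV.3 (Bootstrapping).** If $R>0$ and $0<r\le r_n$, then for every $m$ there is a solvent schedule with stakes $O(m_1)$ and horizon
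$$T\le(\log_{\lambda_*}(m_1/R))^++O(1).$$
The implied constants depend only on $n$ and $r$.

## V. Limits of Secure Routing

We now turn to arbitrary protocols.

**Theorem V.1 (Lower Bounds).** Let $r>0$, and suppose a $\delta$-weak immune routing protocol with horizon $T$ exists. Then $R+\delta>0$. Moreover:

1. If $r>r_n$, then $m-\rho\le c\,(R+\delta)$ with $c=c(n,r)$.
2. If $r\le r_n$ and $\lambda>\lambda_*$, then $m-\rho\le c\,(R+\delta)\lambda^T$ with $c=c(n,r,\lambda)$.

Fix such a protocol, with strategy $\sigma$. Players might try to warn each other of a failure by private messages. We first show that they cannot rely on such warnings. In a *lossy run*, some private messages are lost and some players become idle from some round on. The remaining, *active* players follow $\sigma$ on the basis of what they receive.

**Lemma V.2 (Lossy Runs).** In a lossy run, each active player has utility at least $-\delta$.

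*Proof.* Fix an active player $p$. Let everyone make the same moves as in the run, except that the other players do not send their lost messages. The lost messages of $p$ are delivered and ignored. This is a history of the game, since everyone has seen at least the same tokens. The view of $p$ is unchanged, so $p$ follows $\sigma_p$ in this history. Its utility is also unchanged. ∎

Write $d_{ij}=|i-j|$. An *$(\eta,L)$-system* consists of nondecreasing functions $C_1,\dots,C_n:\mathbb Z\to[0,\infty)$ that vanish for $t\le0$ and satisfy
$$C_i(t)-C_i(t-1)+\eta\ \ge\ r\sum_{j=1}^nC_j(t+d_{ij})\qquad\text{for all }i\text{ and }t<L.\tag{5}$$
Put $S=\sum_iC_i$. Informally, (5) says that each channel must hold enough to pay the interest of the whole path.

**Lemma V.3 (Cut Inequalities).** Let $\delta'=(n+1)\delta$ and $\eta=2R+\delta'(1+1/r)$. There is an $(\eta,L)$-system with $0\le L\le T$ and $m-\rho\le S(L)+\eta$.

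*Proof.* In a run, let $Z_i(t)$ be the sum of the two stakes in contract $i$ after round $t$. Let $z_i(t)$ be the sum of their parts exceeding $R$. Thus $Z_i(t)\le z_i(t)+2R$.

*The base run.* Let $t_0$ be the first round of the honest history with $r\sum_i\sum_{s\le t_0}z_i(s)>\delta'$. If there is none, let $t_0=T+1$. In the *base run*, everyone is active and all private messages sent in rounds $t\ge t_0$ are lost. Its transcripts agree with the honest ones through round $t_0$.

The deal closes in the base run. This is clear if $t_0=T+1$. Otherwise, failing to close would leave all contracts unsettled, and the utilities would sum to less than $-\delta'$. This contradicts Lemma V.2. From now on, $Z_i$ and $z_i$ refer to the base run.

*Cutting a channel.* Fix $i$ and $t\ge0$ such that $B$ has not closed by round $t$. We modify the base run in two ways, with the same rule for losing messages. In the *left run*, $P_i,\dots,P_n$ are idle after round $t$. In the *right run*, $P_0,\dots,P_{i-1}$ are idle after round $t$. Let $J$ be the interest of the active players, summed over both runs.

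Let $a$ and $b$ be the payouts minus deposits of the left and right party of contract $i$ through round $t$. Then $a+b+Z_i(t)\le0$. The active party's final gain from this contract is at most $a+Z_i(t)$ in the left run, and at most $b+Z_i(t)$ in the right run. These bounds sum to at most $Z_i(t)$. The other contracts give the active group no net gain, and the deal does not close in the left run. Summing Lemma V.2 over the active players of both runs gives
$$Z_i(t)+\delta'\ \ge\ J+(m-\rho)\,[B\text{ closes in the right run}].\tag{6}$$

If $B$ closes in round $t+1$ of the base run, he also does so in the right run, since his view is the same. So there is a least $U\ge0$ with $\max_iZ_i(U)+\delta'\ge m-\rho$. It satisfies $U<T$, and $B$ has not closed by round $U$. For $t<U$, inequality (6) shows that the deal closes in neither run. Hence no contract is settled in either.

*Propagation.* Let $t_0-1\le t<U$. We claim that, for every $k\ge0$, all contracts on the active side at distance at least $k$ from $i$ have their base transcripts through round $t+k$. This holds for $k=0$. Both parties of a contract at distance at least $k+1$ are active, and all their contracts are at distance at least $k$. No private message sent after round $t$ arrives. By induction, their views through round $t+k$ are those of the base run, and so are their next moves. This proves the claim.

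Thus $J$ includes the base interest on each contract $j$ through round $t+d_{ij}$. For $j=i$, each run contributes the share of one party. By (6),
$$Z_i(t)+\delta'\ \ge\ r\sum_j\sum_{s\le t+d_{ij}}z_j(s)\qquad(t_0-1\le t<U).\tag{7}$$

*The system.* For $t<t_0$ we have $z_i(t)\le\delta'/r$, so $Z_i(t)+\delta'\le\eta$. If $U<t_0$, then $m-\rho\le\eta$, and we take $L=0$ and $C_i=0$. Otherwise, let $L=U-t_0+1$ and
$$C_i(t)=\sum_{s=t_0}^{t+t_0-1}z_i(s),$$
with $z_i(s)=0$ for $s\ge T$. For $0\le t<L$, inequality (5) follows from (7). For $t<0$ it follows from the case $t=0$ by monotonicity. Finally, $m-\rho\le\max_iZ_i(U)+\delta'\le S(L)+\eta$. ∎

It remains to bound the solutions of (5). The proof is in Appendix C.

**Lemma V.4 (Growth).** Every $(\eta,L)$-system with $L\ge0$ satisfies the following.

1. If $\eta=0$, then $S(L)=0$.
2. If $r>r_n$, then $S(L)\le c\,\eta$ with $c=c(n,r)$.
3. If $r\le r_n$ and $\lambda>\lambda_*$, then $S(L)\le c\,\eta\lambda^L$ with $c=c(n,r,\lambda)$.

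*Proof of Theorem V.1.* Apply Lemma V.4 to the system of Lemma V.3. Here $m>\rho$, and $\eta$ is at most $R+\delta$ times a constant depending on $n$ and $r$. ∎

*Proof of Theorem III.2.* Theorem IV.2 and Lemma IV.3 give the existence claim and the upper bound on the horizon. Theorem V.1 with $\delta=0$ gives parts 2 and 3. It also gives $T\ge\log_\lambda m-O(1)$ for each fixed $\lambda>\lambda_*$, which is the matching lower bound. ∎

## VI. Beyond the Basic Routing Model

### A. Routing without Reserves

Without a reserve, some honest loss is unavoidable. The same threshold decides whether it can be made negligible.

**Corollary 1 (Unavoidable Loss).** Let $R=0$. If $0<r\le r_n$, a $\delta$-weak immune routing protocol exists for every $m$ and every $\delta>0$. If $r>r_n$, every $\delta$-weak immune protocol has $\delta\ge(m-\rho)/c(n,r)$.

*Proof.* The second claim is Theorem V.1. For the first, run the protocol of Lemma IV.3 for a fictitious reserve $R'>0$. Each player's true interest exceeds the amount accounted for by at most $2rR'T$. This tends to $0$ with $R'$, because $T=O(\log(1/R'))$. ∎

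### B. Contracts with a Global View

Sprites [17] shortens locks by letting all channels consult a shared on-chain contract. To model such designs, let every contract and every player also see all transcripts of earlier rounds.

**Corollary 2 (Global Contracts).** In this model, if $r>(\sqrt n+\sqrt{n-1})^{-2}$, every $\delta$-weak immune routing protocol satisfies $m-\rho\le c(n,r)(R+\delta)$.

*Proof.* In Lemma V.3 only the propagation step changes. The contracts $j\ne i$ on the active side keep their base stakes through round $t+1$. Hence (5) holds with $d_{ij}=[i\ne j]$. Appendix C applies to this choice, with the matrix $(\lambda^{d_{ij}})$ and $\mu(\lambda)=1+(n-1)\lambda$. Writing $\lambda=1+x$, we get
$$\frac{\lambda\mu(\lambda)}{\lambda-1}=\frac nx+2n-1+(n-1)x,$$
whose minimum is $(\sqrt n+\sqrt{n-1})^2$. ∎

We do not claim that this bound is attained.

### C. Charging Successful Locks

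Suppose settled contracts carry interest too. Utilities only decrease, so all our lower bounds persist. In the default cases of Lemma IV.1, none of the player's contracts settles. Our protocol therefore remains weak immune if each $u_i^*$ covers the interest of $P_i$ in the honest history. For the numbers in Example IV.1, $\rho\ge71$ suffices. We do not claim exact CR under this accounting, since colluding neighbors could save the interest on their common channel.

## VII. Conclusions

The security notion of [1] can be met by a routing protocol. With channel-local contracts and a fixed positive reserve, it can be met for arbitrarily large payments exactly when $r\le r_n\sim0.878/n^2$. The same eigenvalue determines this threshold and the optimal number of rounds.

Our protocol takes all $T$ rounds even when everyone is honest, and it does not hide the players' positions. We have not implemented its contracts in Bitcoin script, so we do not settle the conjecture of [7] about that language. Extending the characterization to on-chain fees remains open.

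## Appendix

### A. Proof of Lemma III.1

We use the classical tridiagonal inverse of $K(\lambda)$; see [15]. Let $Q$ be tridiagonal, with diagonal $(1,1+\lambda^2,\dots,1+\lambda^2,1)$ and entries $-\lambda$ next to the diagonal. Direct multiplication gives $QK=(1-\lambda^2)I$.

For $\theta>0$, put $w_j=\cosh((2j-n-1)\theta)$ for $0\le j\le n+1$, and let $\lambda=w_0/w_1$. As $\theta$ varies, $\lambda$ takes every value in $(1,\infty)$. We have $w_{j-1}+w_{j+1}=2\cosh(2\theta)w_j$, $w_0=\lambda w_1$ and $w_{n+1}=\lambda w_n$. So $w=(w_1,\dots,w_n)$ satisfies
$$Qw=(1+\lambda^2-2\lambda\cosh2\theta)\,w=-\frac{\sinh^22\theta}{w_1^2}\,w.$$
Thus $w$ is a positive eigenvector of $K$, and $\mu(\lambda)=(\lambda^2-1)w_1^2/\sinh^22\theta$. Therefore
$$\frac{\lambda-1}{\lambda\mu(\lambda)}=\frac{\sinh^22\theta}{w_0(w_0+w_1)}=\frac{2\sinh^2\theta\,\cosh\theta}{\cosh(n\theta)\cosh((n+1)\theta)}.$$

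Set $\theta=z/n$ and multiply by $n^2$. The result converges to $2z^2/\cosh^2z$ uniformly for bounded $z$. For $n\ge3$ it is at most $8z^2e^{-z}$, because $\sinh\theta\le\theta\cosh\theta$. Hence the maxima converge. ∎

### B. Proof of Lemma IV.3

We first work with stakes defined at all integer times. Let $\bar\pi_i^\rightarrow$ and $\bar\pi_i^\leftarrow$ denote the penalties computed with $R=0$, without the terms in $f$, and with the linear interest $r\sum_{s\le t}x_i(s)$ and $r\sum_{s\le t}y_i(s)$. They are linear in the stakes. We combine two exponential choices of stakes.

*An exact solution.* Let $\lambda=\lambda_*$ and $\gamma=r\lambda/(\lambda-1)$. Choose $w>0$ with $\gamma K(\lambda)w=w$ and $\max_iw_i=1$. Put
$$p_i=\frac{\gamma}{1+\gamma}\sum_{j\ge i}\lambda^{j-i}w_j,\qquad q_i=\frac{\gamma}{1+\gamma}\sum_{j\le i}\lambda^{i-j}w_j.$$
Then $p_i+q_i=w_i$. It follows that $p_i=\gamma(q_i+\sum_{j>i}\lambda^{j-i}w_j)$, and symmetrically for $q_i$. So the stakes $x_i(t)=p_i\lambda^t$ and $y_i(t)=q_i\lambda^t$ satisfy $x_i=\bar\pi_i^\rightarrow$ and $y_i=\bar\pi_i^\leftarrow$.

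*Stakes that grow too fast.* Let $\nu=\max(\lambda,2/r)$, and consider $x_i(t)=[i<n]\nu^t$ and $y_i(t)=[i>1]\nu^t$. For $i<n$ we have $\bar\pi_i^\rightarrow(t)\ge r\,y_{i+1}(t+1)\ge2\nu^t$. Also, $\bar\pi_n^\rightarrow(t)\ge r\nu^t$. As $r<1$, in both cases $\bar\pi_i^\rightarrow(t)-x_i(t)\ge r\nu^t$. Symmetrically, $\bar\pi_i^\leftarrow(t)-y_i(t)\ge r\nu^t$.

*The schedule.* Subtracting the second choice from the first creates a surplus. Let
$$\varepsilon=(1-1/\lambda)\min_i\min(p_i,q_i),\qquad \kappa=\frac{m_1\nu^{3n}}{\varepsilon r},\qquad T=\max\{3n,\ n+\lceil\log_\lambda(\kappa/R)\rceil\},$$
and define
$$x_i(t)=\kappa\big(p_i\lambda^{t-T}-\varepsilon[i<n]\nu^{t-T}\big),\qquad y_i(t)=\kappa\big(q_i\lambda^{t-T}-\varepsilon[i>1]\nu^{t-T}\big).$$
For $t\le T$ we have $\nu^{t-T}\le\lambda^{t-T}$. By the choice of $\varepsilon$, these functions are nondecreasing on $t\le T$. They tend to $0$ as $t\to-\infty$, so on that range they lie between $0$ and $\kappa\lambda^{t-T}$. By linearity,
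$$x_i(t)-\bar\pi_i^\rightarrow(t)\ge m_1\nu^{t-T+3n},\qquad y_i(t)-\bar\pi_i^\leftarrow(t)\ge m_1\nu^{t-T+3n}.\tag{8}$$

Use these stakes for $1\le t<T$, and $0$ at $t=0$. The true penalties involve only times below $T$. Apart from the terms in $f$, they are therefore at most $\bar\pi$. The terms in $f$ total at most $(n-1)f\le m_1$, and vanish unless $t>T-3n$. So (8) gives the solvency inequalities for $t\ge1$. It also gives $x_i(D_i)\ge m_1$, because $\bar\pi_i^\rightarrow(D_i)\ge0$.

At $t=0$, the terms in $f$ vanish, and the penalties involve only stakes at times below $n$. These stakes are at most $\kappa\lambda^{n-T}\le R$, so the penalties are $0$. The schedule is thus solvent, and $\kappa$ and $T$ satisfy the stated bounds. ∎

### C. Proof of Lemma V.4

We use only that $d$ is symmetric, that $d_{ii}=0$, and that $1\le d_{ij}<n$ for $i\ne j$. Here $\mu$, $\Phi$, $r_n$ and $\lambda_*$ refer to the matrix $(\lambda^{d_{ij}})$.

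**Claim.** Let $C_i:\mathbb Z\to[0,1]$ be nondecreasing functions with $S(0)=1$ that satisfy (5) with $\eta=0$ for all $t<0$. Then $r\le r_n$. Moreover, for every $\lambda>\lambda_*$ there is $c>0$ with
$$C_i(t)\ge c\lambda^t\qquad\text{for all }i\text{ and }t<0.\tag{9}$$

*Proof.* Let $\Lambda$ be the set of $\lambda>0$ for which (9) holds with some $c>0$. It is upward closed, and it lies in $[1,\infty)$ because $C_i\le1$.

For $t<0$, inequality (5) gives $C_i(t)\ge r\sum_{j\ne i}C_j(t+1)$. Summing over $i$ yields $S(t)\ge rS(t+1)$. It also gives $C_i(t)\ge rS(t)\ge r^{1-t}$. Hence $1/r\in\Lambda$.

Now let $\lambda\in\Lambda$ with $\lambda>1$ and $\Phi(\lambda)>1$. Scale a positive eigenvector $w$ of $(\lambda^{d_{ij}})$ so that $C_i(t)\ge w_i\lambda^t$ for $t<0$. We show by induction on $k$ that
$$C_i(t)\ge\Phi(\lambda)^kw_i\lambda^t\qquad\text{for }t<-kn.$$
For $t<-(k+1)n$, summing (5) over all $s\le t$ gives
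$$C_i(t)\ge r\sum_{s\le t}\sum_jC_j(s+d_{ij})\ge r\,\Phi(\lambda)^k\sum_{s\le t}\lambda^s\mu(\lambda)w_i=\Phi(\lambda)^{k+1}w_i\lambda^t.$$
Taking $k=\lceil -t/n\rceil-1$ shows that $\lambda\,\Phi(\lambda)^{-1/n}\in\Lambda$.

Let $\lambda$ decrease to $\lambda_0=\inf\Lambda$. If $\lambda_0=1$, or if $\Phi(\lambda_0)>1$, this step produces an element of $\Lambda$ below $\lambda_0$. So $\lambda_0>1$ and $\Phi(\lambda_0)\le1$. Hence $r\le r_n$ and $\lambda_0\le\lambda_*$, which proves the Claim. ∎

We *normalize* a system with $S(L)>0$ by replacing $C_i(t)$ with $C_i(L+\min(t,0))/S(L)$. The result takes values in $[0,1]$ and has $S(0)=1$. It satisfies (5) for $t<0$, with $\eta/S(L)$ in place of $\eta$. Any sequence of normalized systems with $\eta/S(L)\to0$ has a pointwise convergent subsequence, and its limit satisfies the hypotheses of the Claim.

*Part 1.* If $\eta=0$ and $S(L)>0$, the Claim applies to the normalized system itself. That system vanishes for $t\le-L$, contradicting (9).

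*Part 2.* If no constant $c$ works, there is a sequence of systems with $\eta/S(L)\to0$. The Claim then gives $r\le r_n$.

*Part 3.* We first show that there is $k$ such that every system satisfies
$$S(L)\le\lambda^j\big(S(L-j)+k\eta\big)\qquad\text{for some }j\in\{1,\dots,k\}.\tag{10}$$
Otherwise, choose a counterexample for each $k$. Then $\eta/S(L)<1/k$, and a limit of the normalized counterexamples has $S(-j)\le\lambda^{-j}$ for all $j\ge1$. This contradicts (9) for any base strictly between $\lambda_*$ and $\lambda$.

Put $a=k\eta\lambda/(\lambda-1)$. Then (10) implies $S(L)+a\le\lambda^j(S(L-j)+a)$. An $(\eta,L)$-system is also an $(\eta,L-j)$-system, so we can repeat this step until the index is nonpositive, where $S$ vanishes. We obtain $S(L)\le a\lambda^{L+k}$, as required. ∎
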